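# Heavy Nodes in a Small Neighborhood: LP Exactness by a Single Subtraction

Claude

*Autonomous unpublished manuscript*

***Abstract*—**In the Heavy Nodes in a Small Neighborhood (HNSN) problem, the nodes on one side of a bipartite graph have non-negative weights and positive degrees. The task is to choose a non-empty set of them with the largest total weight per distinct neighbor. Li et al. proved that a linear program (LP) has the same optimal value as HNSN and that an optimal set can be recovered from an optimal LP solution. Their proof, like the standard one for densest subgraphs, integrates over the level sets of that solution. We give a simpler proof, which subtracts one constant from the solution and uses the definition of the LP optimum to bound what remains. It shows directly that, unless all weights are zero, the support of every optimal LP solution is an optimal set. It needs no averaging, induction, duality, or theory of extreme points.

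***Index Terms*—**Dense subgraph discovery, linear programming, combinatorial optimization.

## I. INTRODUCTION

Choosing $k$ sets whose union is as small as possible is NP-hard; this is the minimum $k$ union problem [1]. Chen et al. [2] and Li et al. [3] showed that a ratio version, with weights and no constraint on the number of sets, is tractable. We write $N(S)$ for the set of nodes adjacent to some node of $S$, and $w(S)$ for $\sum_{v\in S}w(v)$.

*Problem 1 (HNSN [2], [3]):* The input is a finite bipartite graph $\mathcal G(U,V,E)$, in which $V$ is non-empty and has no isolated node, together with weights $w:V\to\mathbb R_{\ge0}$. The output is a non-empty set $S\subseteq V$ with the largest ratio $w(S)/|N(S)|$.

*Example 1:* Let $v_1,v_2,v_3$ have neighborhoods $\{u_1\}$, $\{u_1,u_2\}$, $\{u_2,u_3\}$ and weights $1,1,\frac12$. The largest ratio is $1$, attained by $\{v_1\}$ and by $\{v_1,v_2\}$.

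HNSN has been applied to choosing product bundles, forming teams, and detecting money laundering [3]. The main theorem about it [3, Theorem 1] says that a linear program solves it exactly. The proof in [3] adapts Charikar's threshold argument [4]: it forms the level sets of an LP solution, evaluates two integrals over them, deduces that some level is good, and searches for that level.

*Contributions:*

1. We give a self-contained proof of [3, Theorem 1] under its original hypotheses. The proof makes two substitutions into one inequality, which is the definition of the LP optimum with the normalization removed.

2. The same proof identifies the optimal set. Unless all weights are zero, it consists of the nodes of $V$ whose variables are positive, for any optimal LP solution. This rule is stated in [3], but the argument there treats the solution as a multiple of a 0/1 vector, which it need not be (see Example 2).

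Neither the theorem nor the rule is new. Our contribution is the shorter argument.

*Organization:* Section II contains the entire proof. Section III treats LP solutions that are not optimal. Section IV compares the proof with earlier ones, and Section V concludes.

## II. EXACT LP ALGORITHM

*LP for HNSN:* The program in [3, Eq. (4)] has a variable $z_v$ for each $v\in V$ and a variable $q_u$ for each $u\in U$:

$$\max\quad \sum_{v\in V}w(v)\,z_v \tag{1a}$$

$$\text{s.t.}\quad \sum_{u\in U}q_u=1 \tag{1b}$$

$$z_v\le q_u,\qquad (u,v)\in E \tag{1c}$$

$$z_v,\,q_u\in[0,1],\qquad v\in V,\ u\in U. \tag{1d}$$

Its feasible region is non-empty and compact, so it attains an optimal value, which we denote by $\mathrm{OPT}$. The *support* of a pair $(z,q)$ is the set $\{v\in V\mid z_v>0\}$.

*LP Optimality and Complexity:* Call a pair $(z,q)$ *admissible* if it is non-negative and satisfies (1c). Every admissible pair satisfies

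$$\sum_{v\in V}w(v)\,z_v\ \le\ \mathrm{OPT}\cdot\sum_{u\in U}q_u. \tag{2}$$

Indeed, since each $v\in V$ has a neighbor, no entry of the pair exceeds $\sum_u q_u$. So either the pair is zero, or dividing it by $\sum_u q_u$ gives a feasible solution of (1), whose value is at most $\mathrm{OPT}$.

*Lemma 1 (Lower bound):* Every $T\subseteq V$ satisfies $w(T)\le\mathrm{OPT}\cdot|N(T)|$.

*Proof:* Apply (2) to the admissible pair that equals $1$ on $T\cup N(T)$ and $0$ elsewhere. $\square$

*Lemma 2 (Upper bound):* If an optimal solution $(z,q)$ of (1) has non-empty support $S$, then $w(S)\ge\mathrm{OPT}\cdot|N(S)|$.

*Proof:* Subtract $\varepsilon=\min_{v\in S}z_v>0$ from the variable of every node in $S\cup N(S)$. The result is non-negative, since each $u\in N(S)$ has $q_u\ge z_v\ge\varepsilon$ for some $v\in S$. It also satisfies (1c): on an edge $(u,v)$, either $v\in S$ and both sides drop by $\varepsilon$, or $v\notin S$ and the left side is $0$. Hence (2) gives

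$$\mathrm{OPT}-\varepsilon\,w(S)\ \le\ \mathrm{OPT}\cdot\bigl(1-\varepsilon\,|N(S)|\bigr),$$

which rearranges to the claim. $\square$

The theorem follows at once.

*Theorem 1 (Optimality and Construction [3]):* For every instance of Problem 1,

$$\max_{\emptyset\ne T\subseteq V}\frac{w(T)}{|N(T)|}=\mathrm{OPT}. \tag{3}$$

If some weight is positive, the support of any optimal solution of (1) attains this maximum. Otherwise, any single node of $V$ attains it.

*Proof:* If all weights are zero, then so are $\mathrm{OPT}$ and all ratios. Otherwise, Lemma 1 gives $\mathrm{OPT}>0$, so every optimal solution has non-empty support. The ratio of this support is at least $\mathrm{OPT}$ by Lemma 2, and no ratio exceeds $\mathrm{OPT}$ by Lemma 1. $\square$

Thus, an optimal set is read off an optimal LP solution in $O(|V|)$ time. A feasible and bounded LP with rational data can be solved in time polynomial in its encoding length [5]. The program in (1) has $|U|+|V|$ variables and $O(|U|+|E|)$ constraints, so HNSN with rational weights is solvable in polynomial time. Theorem 1 itself allows real weights.

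*Example 2:* In the graph of Example 1, every feasible solution has value at most $q_{u_1}+q_{u_2}+\frac12q_{u_3}\le1$. Therefore $z=q=(\frac23,\frac13,0)$ is optimal, although it is not a multiple of a 0/1 vector. Its support is $S=\{v_1,v_2\}$. Subtracting $\varepsilon=\frac13$ leaves the admissible pair $z=q=(\frac13,0,0)$, and (2) reads $1-\frac13w(S)\le1-\frac13|N(S)|$.

## III. ROUNDING FEASIBLE SOLUTIONS

On the way to their theorem, Li et al. show that any feasible solution can be rounded without loss [3, Lemma 2]. Our proof of Theorem 1 does not need this fact, but repeating the subtraction recovers it.

*Proposition 1:* From a feasible solution of (1) with value $\tau$, at most $|V|$ subtractions produce a non-empty set $S\subseteq V$ with $w(S)/|N(S)|\ge\tau$.

*Proof:* If $\tau=0$, take any single node. Otherwise, we maintain an admissible pair with non-empty support $S$ and

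$$\sum_{v\in V}w(v)\,z_v-\tau\sum_{u\in U}q_u\ \ge\ 0, \tag{4}$$

starting with the given solution. If $w(S)\ge\tau|N(S)|$, we output $S$. If not, we subtract as in the proof of Lemma 2; the check of admissibility there did not use optimality. The left side of (4) grows by $\varepsilon(\tau|N(S)|-w(S))>0$. It is therefore positive, and the new support is non-empty. Each subtraction removes at least one node from the support, so the process stops within $|V|$ steps. $\square$

## IV. RELATED WORK

*Related Problems:* Viewing each $v\in V$ as a hyperedge on $U$ turns HNSN into the weighted densest subhypergraph problem; see, e.g., [6]. HNSN also reduces to the Densest Supermodular Subset problem of [7], as shown in [3]. Harb, Yassin, and Chekuri [8] solve it by maximum flow and by minimum norm points. These are other routes to an exact algorithm, and they rest on results about flows or submodular functions.

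*Related Proofs:* The standard proof for programs such as (1) is Charikar's [4]. It is the proof presented in the survey [9, Section 2.1.2], and the same device is used for a closely related LP in [10, Appendix D]. The shortest version we know runs as follows. Draw $r$ uniformly from $(0,1]$, and let $S_r=\{v\mid z_v\ge r\}$. Then:

- (I) Check that $N(S_r)\subseteq\{u\mid q_u\ge r\}$.
- (II) Compute $\mathbb E[w(S_r)]=\sum_vw(v)z_v$ and $\mathbb E[|N(S_r)|]\le1$.
- (III) Deduce by averaging that some non-empty $S_r$ has ratio at least the value of $(z,q)$.
- (IV) Locate such a set, by trying all levels or by analyzing the case of equality.

Both proofs use the easy Lemma 1, which is also [3, Lemma 1], and our check of admissibility plays the role of Step I. Steps II to IV are replaced by one substitution into (2). The vector we subtract is the lowest layer of the threshold decomposition. The saving is that the other layers never have to be examined, because their sum is admissible and is therefore bounded through the definition of $\mathrm{OPT}$. They reappear only in Proposition 1, which visits the same sets as the usual sweep over thresholds.

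For ordinary graphs, the support rule is due to Balalau et al. [11]. The survey [9] presents it as a refinement that rests on a more sophisticated analysis than Charikar's. In our argument the support rule comes first, and exactness follows from it. Khuller and Saha [12] also gave an alternative analysis of Charikar's LP through the structure of its optimal solutions. These two works are the closest in spirit to ours. We describe [11] following [9] and [12] from memory, and we do not claim that the subtraction step is absent from them.

The ingredients of our proof are classical. Passing between a ratio and a normalized LP, as in (2), is the Charnes–Cooper transformation [13]. Comparing a numerator with a multiple of the denominator, as in (4), is standard in fractional programming [14]. Moving a solution in a direction that preserves its tight inequalities is the usual way to study faces of polyhedra.

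## V. CONCLUSION

We proved that the LP for HNSN is exact by applying inequality (2) twice: to an indicator vector, and to an optimal solution minus a multiple of an indicator vector. The first application bounds every ratio by the LP optimum. The second shows that the support attains this bound whenever some weight is positive.
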